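\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\def\bR{{\mathbf R}}
\def\bE{{\mathbf E}}
\def\bF{{\mathbf F}}
\def\cN{{\cal N}}
\def\Risk{{\rm Risk}}
\def\Opt{{\rm Opt}}
\def\Prob{{\rm Prob}}
\def\e{{\rm e}}
\def\qed{\hfill$\Box$}

\title{The Price of Polynomial Time in Recovering Linear Functions on Unions of Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider recovery of a linear form of a signal known to lie in the union of $I$ convex sets. Estimates given by convex optimization are known to match the minimax risk when allowed $O(\ln I)$ times more observations. We show that a loss of this kind is forced by computational complexity. Unless NP$=$RP, for every fixed large $I$, every polynomial time procedure needs $\Omega(\sqrt{\ln I})$ times more observations than the minimax estimate, in the Gaussian, Poisson and Discrete observation schemes alike. With fewer observations it fails to improve on the trivial estimate on some problems whose minimax risk is zero. In the Gaussian scheme the order $\sqrt{\ln I}$ is exact. The gap survives unlimited off-line computation unless NP$\,\cap\,$coNP $\subset$ P/poly. When a bound on the risk has to be computed along with the estimate, the known factor $\ln I$ is optimal under the randomized Exponential Time Hypothesis.
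\end{abstract}

\section{Introduction}
To fix ideas, suppose that we observe
\begin{equation}\label{eq0}
\omega_t=Ax+\xi_t,\quad 1\le t\le K,
\end{equation}
with independent standard Gaussian noises $\xi_t$. The signal $x$ belongs to the union $X$ of given convex compact sets $X_1,\dots,X_I$, and we are interested in a linear form $g^Tx$. Suppose that some estimate, however difficult to compute, attains a certain risk from $\bar K$ observations. How many observations does a polynomial time algorithm need to attain the same risk? We ask this question for the Gaussian observation scheme (o.s.) (\ref{eq0}) and for the two other basic good o.s.'s of \cite{GJN}:
\begin{itemize}
\item the {\sl Poisson o.s.}, where an observation is a vector of independent Poisson counts whose means are affine in $x$;
\item the {\sl Discrete o.s.}, where an observation is a draw from a finite distribution which is affine in $x$.
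\end{itemize}

For convex $X$ the answer is ``$O(\bar K)$,'' and efficiently computable affine estimates are nearly minimax \cite{Don,JN09}. For unions, Cai and Low \cite{CL} built near-optimal estimates in the Gaussian case and showed that two-point lower bounds can miss the minimax risk by a factor growing with $I$. Juditsky and Nemirovski \cite{JN18} constructed, in every good o.s., an efficiently computable estimate and risk bound which match the minimax risk when $K=O(\ln I)\bar K$. They obtained a similar result for $N$-convex functions, and the same logarithm appears in testing unions of convex hypotheses \cite{GJN}. It comes from a union bound, and one could hope that a better algorithm removes it. Indeed, when $I$ is fixed, computing the maximum likelihood estimate or the modulus of continuity takes only a fixed number of convex programs. To the best of our knowledge, no computational lower bound was known for this problem.

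Our main result is that {\sl unless NP$=$RP, polynomial time procedures must lose a factor of order $\sqrt{\ln I}$ in the sample size}. This holds for each fixed large $I$, for explicitly given polytopes $X_i$, in all three schemes, and with no restriction on the form of the estimate. Allowing the risk to exceed the minimax one by an arbitrary factor does not help. Linear forms are $1$-convex, and our hard instances are problems of testing one polytope against a union of polytopes. The bound therefore applies also to the $N$-convex setting of \cite{JN18} and to the testing problem of \cite{GJN}. We complement it in three ways.
\begin{itemize}
\item Under a cryptographic assumption, there are fixed statistical models in which near-minimax estimates are hard to {\sl evaluate}, whatever effort is spent on designing them.
\item If a risk bound is to be computed before the observations arrive, as it is in \cite{JN18}, the whole factor $\ln I$ is necessary under the randomized Exponential Time Hypothesis.
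\item If no such bound is required, the order $\sqrt{\ln I}$ is attained in the Gaussian o.s., so that the main result is tight there.
\end{itemize}

Most known gaps between statistical and computational sample sizes rest on average-case conjectures, as in \cite{BR}. Gaps based on worst-case hardness were obtained for sparse regression with estimates required to be sparse \cite{ZWJ}, and for specially designed classes in PAC learning \cite{BKST}. In those problems the parameter set is far from convex. The difficulty here is that a bounded number of convex pieces must encode a Boolean formula of arbitrary size. We overcome it by a chain of convex constraints, assigned alternately to two hypotheses, which spreads the integrality of $O(\ln I)$ coordinates to arbitrarily many. The other ingredients are known: the PCP theorem \cite{ALMSS}, small-bias codes \cite{NN}, hiding a message in a random codeword \cite{OW,DGR}, and the selector argument of \cite{Sel}.

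Section \ref{sec:prelim} states the problem and describes a common parameterization of the three schemes. The construction and the main result are in Section \ref{sec:hard}. Section \ref{sec:cert} treats risk bounds, and Section \ref{sec:tight} tightness. Proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{The problem}
We fix one of the three o.s.'s and a tolerance $\epsilon\in(0,1/2)$. An {\sl instance} consists of nonempty polytopes $X_1,\dots,X_I$ given by linear inequalities, an affine mapping $A(\cdot)$ taking $X=\bigcup_iX_i$ into the parameter domain of the o.s., and a vector $g$. All data are rational. A possibly randomized estimate $\widehat g$ is {\sl $(\rho,\epsilon)$-reliable} if $\Prob\{|\widehat g-g^Tx|>\rho\}\le\epsilon$ for all $x\in X$. Its risk $\Risk_\epsilon[\widehat g]$ is the infimum of such $\rho$, and $\Risk^*_\epsilon(K)$ is the infimum of the risks of estimates using $K$ independent observations. By \cite[Propositions 3.1, 3.2]{JN18}, there is an efficiently computable quantity $\Opt(K)$ such that an efficiently computable estimate has risk at most $\Opt(K)$, up to an arbitrarily small error, and
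\begin{equation}\label{eq:JN}
K>\frac{2\ln(2I/\epsilon)}{\ln([4\epsilon(1-\epsilon)]^{-1})}\,\bar K\quad\Rightarrow\quad \Opt(K)\le\Risk^*_\epsilon(\bar K).
\end{equation}

Let $\kappa$ be a positive integer. A {\sl procedure} is a randomized algorithm which receives an instance, an integer $\bar K$, an accuracy $\nu>0$ and $\kappa\bar K$ observations, and returns an estimate in time polynomial in the length of this input. Gaussian observations are read to polynomially many digits. The procedure has {\sl loss factor $\kappa$} if its risk never exceeds $\Risk^*_\epsilon(\bar K)+\nu$.

Our lower bounds exclude a much weaker property. Call an instance {\sl binary} if $g^Tx\in\{0,1\}$ on $X$, and call $g^Tx$ the {\sl color} of $x$. On a binary instance, risk $1/2$ is attained without observations. A procedure has {\sl weak loss factor $\kappa$} if, with $\nu=1/4$, its risk is less than $1/2$ on every binary instance with $\Risk^*_\epsilon(\bar K)=0$. Its rounded output is then the true color with probability at least $1-\epsilon$. Every guarantee of the form ``risk $\le C\,\Risk^*_\epsilon(\bar K)+\nu$'' implies this property, even if $C$ depends on the instance.

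\subsection{Observing a point of the cube}\label{sec:cube}
Let $\theta_1,\dots,\theta_m$ be {\sl weights} which are powers of $1/4$ and have sum at most $1/2$. We observe a vector $z\in[-1,1]^m$ as follows:
\begin{enumerate}
\item in the Gaussian o.s., the observation has mean $(\sqrt{\theta_a}\,z_a)_{a\le m}$ and unit covariance;
\item in the Poisson o.s., there are $2m$ cells $(a,\pm)$ with intensities $\theta_a(2\pm z_a)/4$;
\item in the Discrete o.s., the outcomes $(a,\pm)$ have probabilities $\theta_a(2\pm z_a)/4$, and one more outcome takes the remaining mass.
\end{enumerate}
The next lemma lets us treat the three cases together.
\begin{lemma}\label{lem:cube}
{\rm(i)} There is a function $\zeta$ of one observation with mean $z$ and covariance matrix $\preceq{\rm Diag}\{4/\theta_a\}$.

{\rm(ii)} For $z\in\{\pm1\}^m$, a sample of $K$ observations can be generated by drawing a random set $S\subset\{1,\dots,m\}$, whose distribution does not depend on $z$, and applying a fixed randomized rule to $S$ and $z_S=(z_a)_{a\in S}$. For every set $G$ on which $K\theta_a\le1$,
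\[
\bE\,2^{|S\cap G|}\le\exp\Big\{\sum_{a\in G}\sqrt{K\theta_a}\Big\}.
\]
\end{lemma}
The proof is in Section \ref{pr:cube}.

\section{Recovering linear forms on unions of polytopes: lower bound}\label{sec:hard}
\subsection{Outline}
The {\sl defect} $1-\|z\|_2^2/w$ of a vector $z\in[-1,1]^w$ vanishes exactly at the vertices of the cube. It can be estimated from about $\sqrt w$ noisy readings of random coordinates. On the other hand, order $w$ readings are needed to tell a random word of a good linear code from a random vertex. With $w$ of order $\ln I$, the ratio of these two numbers will be our gap.

Using $2^w$ convex pieces, we can force a block $z^0$ of $w$ coordinates to have zero defect under color 1. A convex constraint admitting many vertices cannot force zero defect, but it can {\sl transmit} it. Suppose that $(z^0,z^1)$ lies in the convex hull of a code in which both parts of distinct words are nearly orthogonal. Then $z^0$ and $z^1$ have nearly equal defects, even if $z^1$ is much longer. We impose such {\sl links} on $(z^0,z^1),(z^2,z^3),\dots$ under color 0, and on $(z^1,z^2),(z^3,z^4),\dots$ under color 1.

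Neither color forces the long blocks to be close to vertices. But a statistician who estimates the defects can confuse two signals of different colors only if their defects nearly agree. For such a pair, smallness of the defect passes from block to block along the whole chain. At the end of the chain we place, for each color, the linear relaxation of a Boolean formula. Near the vertices the relaxation is nearly exact. Hence the colors can be told apart unless both formulas are nearly satisfiable.

Finally, a satisfying assignment for the formula of a color makes it possible for this color to imitate a uniformly random vertex of the cube. Running a procedure on observations of a random vertex thus reveals which formula is satisfiable.

\subsection{Construction}\label{sec:constr}
All formulas below are conjunctions of clauses with three literals each. Call a formula {\sl $\beta$-unsatisfiable} if every assignment violates at least a fraction $\beta$ of its clauses. The input of the construction is a constant $\beta\in(0,1)$, an integer $d\ge13$, and two formulas $\Psi_0,\Psi_1$ with $M$ clauses each. Put
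\[
w=64d,\qquad \gamma=2^{-30}\beta,\qquad C_0=\lceil 64/(\gamma\sqrt\epsilon)\rceil,
\]
and assume that $\sqrt w\ge C_0$. For $\ell=0,1,\dots$ let
\[
m_\ell=2^{15\ell}w,\qquad N_\ell=2^{12\ell},\qquad d_\ell=d+13\ell,\qquad \eta_\ell=2^{-\ell-2}.
\]
Let $L$ be the smallest integer with $N_{L-2}\ge3M$. Then $N_{L-1}\le 3\cdot2^{24}M$.

\paragraph{Observations.} The observed vector $z$ has entries in $[-1,1]$ and consists of blocks $z^0,\dots,z^L$ of lengths $m_0,\dots,m_L$. The coordinates of block $\ell$ have weight $64^{-\ell}\theta$. Here $\theta$ is a power of $1/4$ for which the total weight is at most $1/4$; unless stated otherwise, it is the largest one. Let $\bar K$ be the smallest even integer with $\bar K\theta\ge C_0/\sqrt w$. Since $\theta\le 1/(4w)$,
\begin{equation}\label{eq:Kbar}
C_0/\sqrt w\le\bar K\theta\le(C_0+1)/\sqrt w.
\end{equation}

\paragraph{Links.} For $0\le\ell<L$, split each of the blocks $\ell$ and $\ell+1$ into $N_\ell$ equal parts. The $k$-th {\sl group} of link $\ell$ is the union of the $k$-th parts of the two blocks. These parts have $8^\ell w$ and $2^{15}8^\ell w$ coordinates. Give the coordinates $a$ of the first group independent uniformly distributed {\sl labels} $v^\ell_a\in\bF_2^{d_\ell}$, and copy these labels to the other groups. Link $\ell$ has as variables probability distributions $p^{\ell k}$ on $\bF_2^{d_\ell}$, $k\le N_\ell$, and consists of the constraints
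\begin{equation}\label{eq:link}
z_a=\sum_{s}p^{\ell k}(s)\,(-1)^{\langle s,v^\ell_a\rangle}\qquad\text{for all $k$ and all $a$ in the $k$-th group}.
\end{equation}
The labels are called {\sl regular} if for every $\ell$, every $s\neq0$ and both parts $G$ of a group of link $\ell$,
\begin{equation}\label{eq:bias}
\Big|\frac1{|G|}\sum_{a\in G}(-1)^{\langle s,v_a^\ell\rangle}\Big|\le\eta_\ell .
\end{equation}

\paragraph{Signals.} A signal is a triple $x=(\chi,z,p)$ with $\chi\in\{0,1\}$, and $g^Tx=\chi$. The signals of color $\chi$ are those satisfying the following conditions.
\begin{enumerate}
\item All links $\ell\equiv\chi\pmod 2$ hold. The variables $p^{\ell k}$ of the other links are zero.
\item If $\chi=1$, then $z^0\in\{\pm1\}^w$.
\item Let $\ell\in\{L-2,L-1\}$ be the last link of color $\chi$. Number the occurrences of literals in $\Psi_\chi$ by $k=1,\dots,3M$, and put $y_k=p^{\ell k}\{s:s_1=1\}$. Then the three values $y_k$ of every clause sum to $1$, and $y_k+y_{k'}\le1$ whenever $k,k'$ are occurrences of opposite literals.
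\end{enumerate}
The signals of color 0 form one polytope, and those of color 1 form $2^w$ translates of another. These polytopes are nonempty, since $y_k\equiv1/3$ is feasible. For fixed $d$ and $\beta$, the size of this binary instance and the number $\bar K$ are polynomial in $M$.

\subsection{Main result}
Let $\Delta_\ell(x)=1-\|z^\ell\|_2^2/m_\ell$. We call an occurrence $k$ {\sl selected} by $x$ if $y_k>2/3$. By condition 3, a signal never selects opposite literals. The construction has two properties, proved in Sections \ref{pr:easy} and \ref{pr:hide}.

\begin{lemma}\label{lem:easy}
{\rm(i)} The labels are regular with probability at least $1-8\cdot2^{-d}$.

{\rm(ii)} Let the labels be regular, and let $x,x'$ be signals of different colors with $|\Delta_\ell(x)-\Delta_\ell(x')|\le2^{-\ell}\gamma$ for all $\ell$. Then for each of the two signals, fewer than $\beta M$ clauses of its formula contain no selected occurrence.

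{\rm(iii)} From $\bar K$ observations one can compute numbers $\widehat\Delta_\ell$ such that, for every signal $x$, with probability at least $1-\epsilon/2$ we have $|\widehat\Delta_\ell-\Delta_\ell(x)|\le2^{-\ell-1}\gamma$ for all $\ell$.

Consequently, if the labels are regular and one of $\Psi_0,\Psi_1$ is $\beta$-unsatisfiable, then $\Risk_\epsilon^*(\bar K)=0$.
\end{lemma}

\begin{lemma}\label{lem:hide}
Let $K\theta\le2^{-48}$, and let $Q$ be the distribution of $K$ observations of a vector $z$ with independent uniform $\pm1$ entries. There is a function $\tau\ge0$ of the labels, with $\bE\tau\le4\cdot2^{-d/2}$, such that the following holds. If $\Psi_\chi$ is satisfiable, then for some prior on the signals of color $\chi$ the distribution of $K$ observations is within total variation distance $\tau$ of $Q$.
\end{lemma}

By (\ref{eq:Kbar}), the premise of Lemma \ref{lem:hide} holds for $K=\kappa\bar K$ as long as
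\begin{equation}\label{eq:kappa}
\kappa\le2^{-48}\sqrt w/(C_0+1).
\end{equation}
This leads to our main result.

\begin{proposition}\label{prop:main}
For every $\epsilon\in(0,1/2)$ there is $c(\epsilon)>0$ such that the following holds in each of the Gaussian, Poisson and Discrete o.s.'s. Let $I$ and $\kappa$ be positive integers with
\[
\kappa\le c(\epsilon)\sqrt{\ln I}.
\]
If some procedure has weak loss factor $\kappa$ on instances with $I$ polytopes, then {\rm NP}$=${\rm RP}.
\end{proposition}
The proof is in Section \ref{pr:main}. Since $I$ is fixed, the running time of the procedure, including the degree of the polynomial, may depend on $I$ in any way. Our constant $c(\epsilon)$ is very small, and the statement concerns the order of growth in $I$.

\subsection{Off-line computation does not help}
The estimates of \cite{Don,JN09} and \cite[Section 3]{JN18} are designed off-line and are then cheap to apply. Proposition \ref{prop:main} leaves open whether an expensive design could produce a cheap near-minimax estimate. The next result excludes this. Its assumption holds, for example, if integers cannot be factored by circuits of polynomial size.

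\begin{proposition}\label{prop:fixed}
Assume that ${\rm NP}\cap{\rm coNP}\not\subset{\rm P/poly}$. There is $c'(\epsilon)>0$ such that in each of the three o.s.'s, for all positive integers $I$ and $\kappa\le c'(\epsilon)\sqrt{\ln I}$, there are binary instances ${\cal P}_t$ with $I$ polytopes and integers $\bar K_t$, $t=1,2,\dots$, with the following properties:
\begin{itemize}
\item $\bar K_t$ and the size of ${\cal P}_t$ are polynomial in $t$, and $\Risk^*_\epsilon(\bar K_t)=0$;
\item no family of randomized circuits of polynomial size attains risk less than $1/2$ on all ${\cal P}_t$ from $\kappa\bar K_t$ observations.
\end{itemize}
\end{proposition}
The proof is in Section \ref{pr:fixed}.

\section{Bounding the risk: the factor $\ln I$ is optimal}\label{sec:cert}
The construction of \cite{JN18} delivers the number $\Opt(K)$ together with the estimate, so the user knows in advance what accuracy to expect. For this task (\ref{eq:JN}) cannot be improved in order. We use the randomized Exponential Time Hypothesis (ETH): for some $c>0$, 3-SAT with $n$ variables has no randomized algorithm with running time $O(2^{cn})$. In this section $I$ is part of the input.

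\begin{proposition}\label{prop:cert}
Assume the randomized ETH, and let $\kappa(I)=o(\ln I)$ be a positive integer-valued function computable in polynomial time. In each of the three o.s.'s, no randomized polynomial time algorithm, given a binary instance and $\bar K$ in unary, distinguishes between the cases
\[
\Risk^*_\epsilon(\bar K)=0\qquad\text{and}\qquad\Risk^*_\epsilon(\kappa(I)\bar K)=1/2.
\]
In particular, no efficiently computable upper bound $U(K)$ on $\Risk^*_\epsilon(K)$ satisfies $U(\kappa(I)\bar K)\le C\,\Risk^*_\epsilon(\bar K)$ on all instances, whatever the constant $C$.
\end{proposition}
The proof, given in Section \ref{pr:cert}, uses the threshold set systems introduced by Lin \cite{Lin}.

\section{Gaussian o.s.: tightness of the lower bound}\label{sec:tight}
We now check that the order $\sqrt{\ln I}$ in Proposition \ref{prop:main} is exact in the Gaussian o.s. We use a polyhedral estimate in the spirit of \cite{JN20}, with linear statistics chosen adaptively by exponential weights \cite{AHK}.

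\subsection{The estimate}
Write $Ax$ for $A(x)\in\bR^m$, and rescale so that $\bar K$ observations are equivalent to one observation from $\cN(Ax,I_m)$. An {\sl observation of precision $T$} has distribution $\cN(Ax,T^{-1}I_m)$. Using auxiliary Gaussian noise, $\kappa\bar K$ observations can be converted into independent observations of any prescribed precisions with sum at most $\kappa$. Put
\[
\delta=\epsilon/5,\qquad r=[\ln(2I^2/\delta)]^{1/4},\qquad\Gamma=40/(1-2\epsilon).
\]

First take an observation $\omega_0$ of precision 1, and intersect every $X_i$ with the set $\{x:\|Ax-\omega_0\|_\infty\le\sqrt{2\ln(2m/\delta)}\}$. The true signal is retained with probability at least $1-\delta$. After moving the origin to $\omega_0$, we have $\|Ax\|_2\le D:=\sqrt{2m\ln(2m/\delta)}$ on the reduced sets, which we still denote by $X_i$.

For a pair $\alpha=(i,j)$ and a collection $u=(u_\alpha)$ of vectors in $\bR^m$, let
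\[
E_\alpha(\rho)=\{(Ax,Ax'):x\in X_i,\ x'\in X_j,\ g^T(x-x')\ge2\rho\},\qquad W(u)=\bE\max_\alpha|u_\alpha^T\xi|,
\]
where $\xi\sim\cN(0,I_m)$. Put $B=r+2D+4\Gamma r^2D$. Given a probability vector $\pi=(\pi_\alpha)$, a {\sl $(\pi,\rho)$-certificate} is a collection $(a_\alpha,u_\alpha,b_\alpha)$ such that
\begin{equation}\label{eq:cert}
\begin{array}{c}
a_\alpha^Ty+u_\alpha^T(y-y')\ge b_\alpha\ \text{ on }E_\alpha(\rho),\qquad\|a_\alpha\|_2\le1,\qquad|b_\alpha|\le B-D,\\[4pt]
\sum_\alpha\pi_\alpha a_\alpha=0,\qquad\sum_\alpha\pi_\alpha b_\alpha\ge r,\qquad W(u)\le4\Gamma r^2.
\end{array}
\end{equation}
\begin{lemma}\label{lem:cert}
If $\rho>\Risk^*_\epsilon(\bar K)$, then for every $\pi$ there is a $(\pi,\rho)$-certificate with $W(u)\le\Gamma r^2$.
\end{lemma}

Set $T=128r^2$, $N=\lceil TB^2\rceil$, $\sigma^2=N/T$ and $\lambda=r/(2\sigma^2)$. The estimate is built in three steps.
\begin{enumerate}
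\item For $t=1,\dots,N$, let $\pi^t_\alpha$ be proportional to $\exp\{-\lambda\sum_{s<t}(b^s_\alpha-[a^s_\alpha]^T\omega_s)\}$. By bisection in $\rho$, find a $(\pi^t,\rho_t)$-certificate $(a^t,u^t,b^t)$ with $\rho_t\le\Risk^*_\epsilon(\bar K)+\nu$; this does not require knowing the risk. Then take a new observation $\omega_t$ of precision $\sigma^{-2}$.
\item Let $\bar a_\alpha,\bar u_\alpha,\bar b_\alpha,\bar c_\alpha$ be the averages over $t$ of $a^t_\alpha,u^t_\alpha,b^t_\alpha,[a^t_\alpha]^T\omega_t$. Take a new observation $\omega'$ of precision $T'=(32\Gamma r/\delta)^2$ and put
\[
Y=\{y:\ \bar a_\alpha^Ty\le\bar c_\alpha+r/8,\ \ |\bar u_\alpha^T(y-\omega')|\le r/8\ \text{ for all }\alpha\}.
\]
\item Return the midpoint between the minimum and the maximum of $g^Tx$ over $\{x\in X:Ax\in Y\}$, or $0$ if this set is empty.
\end{enumerate}

\subsection{The result}
\begin{proposition}\label{prop:tight}
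In the Gaussian o.s. this estimate can be computed in polynomial time and has loss factor at most $C(\epsilon)\sqrt{\ln(2I)}$. Thus, unless {\rm NP}$=${\rm RP}, the best loss factor attainable in polynomial time on unions of $I$ polytopes is of exact order $\sqrt{\ln I}$ as $I\to\infty$.
\end{proposition}
Lemma \ref{lem:cert} and Proposition \ref{prop:tight} are proved in Section \ref{pr:tight}. There is no conflict with Proposition \ref{prop:cert}, since the accuracy of this estimate becomes known only after the observations are made. In the Poisson and Discrete o.s.'s, our results and (\ref{eq:JN}) place the best loss factor between the orders $\sqrt{\ln I}$ and $\ln I$. We do not determine it here.

\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lem:cube}}\label{pr:cube}
(i) In the Gaussian o.s. take $\zeta_a=\omega_a/\sqrt{\theta_a}$. In the other two take $\zeta_a=2(n_{a,+}-n_{a,-})/\theta_a$, where $n_{a,\pm}$ is the count in cell $(a,\pm)$. Then $\bE\zeta=z$. The matrix ${\rm Diag}\{4/\theta_a\}$ is the covariance of $\zeta$ in the Poisson case and equals $\bE\zeta\zeta^T$ in the Discrete case.

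(ii) In the Poisson and Discrete o.s.'s, first generate the observations with the signs $\pm$ erased. Their distribution does not depend on $z$. Let $S$ be the set of indices $a$ that occur. The signs can then be generated from $z_S$. The number $n_G$ of counts with index in $G$ is Poisson or binomial, so $\bE2^{|S\cap G|}\le\bE2^{n_G}\le\exp\{K\sum_{a\in G}\theta_a\}$. It remains to use $K\theta_a\le\sqrt{K\theta_a}$.

In the Gaussian o.s. the coordinates are independent. The two possible distributions of the $K$ readings of coordinate $a$ are at total variation distance $t_a\le\sqrt{K\theta_a}$. They can therefore be written as $(1-t_a)P_a+t_aP_a^\pm$. Include each $a$ in $S$ independently with probability $t_a$. Use $P_a^{z_a}$ if $a\in S$ and $P_a$ otherwise. Then $\bE2^{|S\cap G|}=\prod_{a\in G}(1+t_a)$, and the bound follows. \qed

\subsection{Proof of Lemma \ref{lem:easy}}\label{pr:easy}
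\paragraph{1$^0$.} For $s\ne0$, the terms in (\ref{eq:bias}) are at least $8^\ell w$ independent uniform signs. By Hoeffding's inequality, (\ref{eq:bias}) fails for given $\ell,s,G$ with probability at most $2\exp\{-8^\ell w\eta_\ell^2/2\}=2\exp\{-2^{\ell+1}d\}$. All groups of a link carry the same labels, and $d_\ell\le2^\ell d$ because $d\ge13$. So the labels fail to be regular with probability at most
\[
\sum_{\ell\ge0}4\,(2\e^{-2})^{2^\ell d}\le 8\cdot2^{-d}.
\]

\paragraph{2$^0$.} Let the labels be regular and let $x$ satisfy link $\ell$. Draw $s,s'$ independently from $p^{\ell k}$, and put $q_{\ell k}=\Prob\{s\ne s'\}$. By (\ref{eq:link}), for either part $G$ of the $k$-th group,
\[
1-\frac1{|G|}\sum_{a\in G}z_a^2=\bE\Big\{1-\frac1{|G|}\sum_{a\in G}(-1)^{\langle s+s',v_a^\ell\rangle}\Big\}.
\]
The expression in braces is $0$ when $s=s'$ and lies in $[1-\eta_\ell,1+\eta_\ell]$ otherwise. Let $q_\ell$ be the average of $q_{\ell k}$ over $k$. Averaging the display over $k$ gives
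\begin{equation}\label{eq:transmit}
(1-\eta_\ell)q_\ell\le\Delta_\ell(x),\qquad
\Delta_{\ell+1}(x)\le(1+\eta_\ell)q_\ell\le\e^{3\eta_\ell}\Delta_\ell(x).
\end{equation}
Here we used $(1+\eta)/(1-\eta)\le\e^{3\eta}$ for $0\le\eta\le1/4$.

\paragraph{3$^0$.} Let $x,x'$ be as in (ii), and put $h_\ell=\max[\Delta_\ell(x),\Delta_\ell(x')]$. The signal of color 1 has $\Delta_0=0$, so $h_0\le\gamma$. For each $\ell<L$, one of the two signals satisfies link $\ell$. By (\ref{eq:transmit}) and the premise of (ii),
\[
h_{\ell+1}\le\e^{3\eta_\ell}h_\ell+2^{-\ell-1}\gamma.
\]
Since $\sum_\ell\eta_\ell\le1/2$, we get $h_\ell\le2\e^{3/2}\gamma\le10\gamma$ for all $\ell$.

Take either signal, and let $\ell$ be the last link of its color. By (\ref{eq:transmit}), $q_\ell\le14\gamma$. Also $q_{\ell k}\ge\Prob\{s_1\ne s_1'\}=2y_k(1-y_k)$ for $k\le 3M$. If a clause has no selected occurrence, the sum of $2y_k(1-y_k)$ over its occurrences is at least $\frac23\sum y_k=\frac23$. The number of such clauses is therefore at most
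\[
\tfrac32N_\ell q_\ell\le63\cdot2^{24}\gamma M<\beta M .
\]

\paragraph{4$^0$.} Let $\zeta',\zeta''$ be the averages of the $\ell$-th block of $\zeta$ over the two halves of the sample. They are independent and have mean $z^\ell$. By Lemma \ref{lem:cube}(i) and (\ref{eq:Kbar}), their covariance $\Sigma$ satisfies $\Sigma\preceq\sigma_\ell^2I$, where $\sigma_\ell^2=8\cdot64^\ell\sqrt w/C_0\ge1$. The estimate $\widehat\Delta_\ell=1-[\zeta']^T\zeta''/m_\ell$ is unbiased, and its variance is
\[
\frac{2[z^\ell]^T\Sigma z^\ell+{\rm Tr}\,\Sigma^2}{m_\ell^2}\le\frac{3\sigma_\ell^4}{m_\ell}=\frac{192\cdot8^{-\ell}}{C_0^2}.
\]
By Chebyshev's inequality, the event in (iii) fails with probability at most $\sum_\ell768\cdot2^{-\ell}(C_0\gamma)^{-2}\le\epsilon/2$.

\paragraph{5$^0$.} Call a signal {\sl compatible} if its defects are within $2^{-\ell-1}\gamma$ of $\widehat\Delta_\ell$ for all $\ell$. If signals of both colors were compatible, then by (ii) each formula would have an assignment violating fewer than $\beta M$ clauses. This is impossible when one of them is $\beta$-unsatisfiable. The estimate which returns $0$ when a signal of color 0 is compatible, and $1$ otherwise, is thus exact on the event in (iii). \qed

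\subsection{Proof of Lemma \ref{lem:hide}}\label{pr:hide}
\paragraph{1$^0$.} Let $S$ be the random set of Lemma \ref{lem:cube}(ii), drawn independently of the labels. Call $S$ {\sl good} if, for every link $\ell$ and every group $G$ of this link, the vectors $v_a^\ell$, $a\in S\cap G$, together with the first basis vector $e_1$, are linearly independent. Let $\tau$ be the probability, given the labels, that $S$ is not good.

A group $G$ of link $\ell$ has at most $2^{16}8^\ell w$ coordinates, each with $\sqrt{K\theta_a}\le2^{-24}8^{-\ell}$. Hence $\bE2^{|S\cap G|}\le\e^{w/256}=\e^{d/4}\le2^{d/2}$. The sum of the labels over a given nonempty subset of $G$ is uniform, so it belongs to $\{0,e_1\}$ with probability $2^{1-d_\ell}$. Therefore
\[
\bE\tau\le\sum_{\ell\ge0}N_\ell\,2^{d/2}\,2^{1-d_\ell}=4\cdot2^{-d/2}.
\]

\paragraph{2$^0$.} Take a satisfying assignment for $\Psi_\chi$ and choose one true occurrence in each clause. Let every $p^{\ell k}$ with $\ell\equiv\chi\pmod2$ be the unit mass at a random point $s^{\ell k}$. The first bit of $s^{\ell k}$ is $1$ if $\ell$ is the last link of color $\chi$ and $k$ is a chosen occurrence, and is $0$ otherwise. All other bits are independent and uniform.

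Links of the same color involve disjoint blocks. Define $z$ on these blocks by (\ref{eq:link}), and let its remaining entries be independent uniform signs. We get a random signal of color $\chi$ in which $z$ has entries $\pm1$.

Fix a good $S$. By linear independence, in the $k$-th group $G$ of link $\ell$ the bits $\langle s^{\ell k},v^\ell_a\rangle$, $a\in S\cap G$, are independent and uniform, whatever the first bit of $s^{\ell k}$. Different groups use independent points. So $z_S$ is uniform on $\{\pm1\}^S$, as it is under $Q$. By Lemma \ref{lem:cube}(ii), the two distributions of the observations coincide conditionally on every good $S$. \qed

\subsection{Proof of Proposition \ref{prop:main}}\label{pr:main}
\paragraph{1$^0$.} By the PCP theorem \cite{ALMSS}, there are an absolute constant $\beta>0$ and a polynomial time transformation of formulas which takes satisfiable formulas to satisfiable ones and unsatisfiable formulas to $\beta$-unsatisfiable ones. By repeating clauses, we can give any two transformed formulas the same number of clauses.

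Put $d=\lfloor\frac1{64}\log_2(I-1)\rfloor$. Then the construction uses $2^w+1\le I$ polytopes, and we repeat one of them to get exactly $I$. For large $I$ we have $w\ge\ln I$. We can thus choose $c(\epsilon)$ so small that $1\le\kappa\le c(\epsilon)\sqrt{\ln I}$ implies (\ref{eq:kappa}), as well as
\[
d\ge13,\qquad\sqrt w\ge C_0,\qquad 12\cdot2^{-d/2}\le\tfrac12(\tfrac12-\epsilon).
\]

\paragraph{2$^0$.} Suppose that a procedure has weak loss factor $\kappa$. Given formulas $F_0,F_1$, transform them into $\Psi_0,\Psi_1$, draw the labels and build the instance. Draw $\kappa\bar K$ observations from $Q$, run the procedure on them, and round its output. All this takes polynomial time. In particular, sampling from $Q$ needs no satisfying assignment, and can be done to the required number of digits with exponentially small error in total variation.

Assume that $F_\chi$ is satisfiable and $F_{1-\chi}$ is not. When the labels are regular, $\Risk^*_\epsilon(\bar K)=0$ by Lemma \ref{lem:easy}. The rounded output is then $\chi$ with probability at least $1-\epsilon$ under every signal of color $\chi$, hence also under the prior of Lemma \ref{lem:hide}. Under $Q$ this probability is at least $1-\epsilon-\tau$. Averaging over the labels, and up to the sampling error, we obtain $\chi$ with probability at least
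\[
1-\epsilon-8\cdot2^{-d}-4\cdot2^{-d/2}\ge\tfrac12+\tfrac12(\tfrac12-\epsilon).
\]
A majority vote over independent repetitions makes the error probability exponentially small.

\paragraph{3$^0$.} Given a formula $F$, let $F_0,F_1$ be obtained by fixing its first variable to $0$ and to $1$. Keep the value returned by the algorithm of 2$^0$, and proceed to the next variable. If exactly one of $F_0,F_1$ is satisfiable, it is kept with overwhelming probability. If both are, either choice will do. Accept $F$ if the final assignment satisfies it. This algorithm accepts satisfiable formulas with probability at least $1/2$ and never accepts unsatisfiable ones. Hence NP$=$RP. \qed

\subsection{Proof of Proposition \ref{prop:fixed}}\label{pr:fixed}
\paragraph{1$^0$.} We use PCPs of proximity \cite{BGHSV,DR} in the following form. For every $\delta>0$ there is $\beta>0$ such that a nondeterministic circuit with input $u\in\{\pm1\}^{m'}$ can be transformed in polynomial time into a formula $\Psi(u,v)$ with two properties:
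\begin{itemize}
\item if the circuit accepts $u$, then $\Psi(u,\cdot)$ is satisfiable;
\item if $(u,v)$ violates less than a fraction $\beta$ of the clauses, then $u$ is at relative Hamming distance less than $\delta$ from an accepted input.
\end{itemize}
Fix a polynomial time code ${\rm Enc}:\{0,1\}^t\to\{\pm1\}^{m'}$ with relative distance at least $2\delta$, for an absolute constant $\delta>0$. Let $\Lambda$ be the indicator of a language in ${\rm NP}\cap{\rm coNP}$ which is not in P/poly. For $\chi=0,1$, the set $\{{\rm Enc}(\varsigma):\Lambda(\varsigma)=\chi\}$ is accepted by a nondeterministic circuit of size polynomial in $t$. Let $\Psi_\chi(u,v)$ be the corresponding formulas, padded to the same number of clauses. Choose $d$ and $c'(\epsilon)$ as in Section \ref{pr:main}, with the present $\beta$.

\paragraph{2$^0$.} Apply the construction to $\Psi_0,\Psi_1$, with two additions. First, append to $z$ an observed block $u\in[-1,1]^{m'}$ with equal weights of total between $1/16$ and $1/4$. Second, for every occurrence $k$ of a literal ``$u_i=\pm1$'' in the formula of the signal's color, impose $y_k\le(1\pm u_i)/2$. The polytopes remain nonempty, since $u=0$, $y_k\equiv1/3$ is feasible.

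Take $\theta$ small enough, but still inverse polynomial in $t$. By (\ref{eq:Kbar}), Lemma \ref{lem:cube}(i) and Chebyshev's inequality, $\bar K$ observations then determine $u$ within $1/6$ in the uniform norm with probability at least $1-\epsilon/2$. Fix regular labels with $\tau\le8\cdot2^{-d/2}$. They exist by Lemma \ref{lem:easy}(i) and Markov's inequality. This defines ${\cal P}_t$.

\paragraph{3$^0$.} Add closeness within $1/6$ to the estimate of $u$ to the definition of compatibility in Section \ref{pr:easy}. Suppose that signals of both colors are compatible, with appended blocks $u,u'$. Then $\|u-u'\|_\infty\le1/3$. Put $\bar u={\rm sign}(u+u')$, breaking ties arbitrarily. If one of the signals selects a literal ``$u_i=\pm1$,'' then its own $i$-th entry has this sign and magnitude greater than $1/3$. So $\bar u$ satisfies this literal.

By Lemma \ref{lem:easy}(ii), for each of $\Psi_0,\Psi_1$ the vector $\bar u$ extends to an assignment violating less than a fraction $\beta$ of the clauses. Then $\bar u$ is at relative distance less than $\delta$ from two distinct codewords, a contradiction. Hence $\Risk^*_\epsilon(\bar K)=0$.

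\paragraph{4$^0$.} Given $\varsigma\in\{0,1\}^t$, let $Q_\varsigma$ be the distribution of $\kappa\bar K$ observations when $u={\rm Enc}(\varsigma)$ and the other entries of $z$ are independent uniform signs. Repeat step 2$^0$ of Section \ref{pr:hide} with this $u$ and an assignment satisfying $\Psi_{\Lambda(\varsigma)}(u,\cdot)$. It shows that $Q_\varsigma$ is within $\tau$ of a mixture over signals of color $\Lambda(\varsigma)$. Note that $\tau$ does not depend on $\varsigma$.

A circuit with risk less than $1/2$, run on a sample from $Q_\varsigma$, therefore yields $\Lambda(\varsigma)$ with probability at least $1-\epsilon-\tau$, which exceeds $1/2$ by a constant. Amplifying and fixing the random bits, we would get circuits of polynomial size for $\Lambda$, a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:cert}}\label{pr:cert}
Under the randomized ETH there is no exponent $a$ such that, for every fixed $k$, the existence of a $k$-clique in an $n$-vertex graph can be decided in randomized time $O(n^a)$; see \cite{CHKX}. We reduce this problem to ours. The size of the instance and $\bar K$ will be $O(n^{a'})$ with an absolute exponent $a'$. Below $k\ge3$ is fixed and $n\to\infty$.

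\paragraph{1$^0$.} Let $E$ be the edge set. We may assume that $|E|\ge\binom k2$. Put
\[
r=\Big\lceil\frac{\log_2n}{2k+1}\Big\rceil,\qquad H=2^{r(2k+1)},\qquad h=(2k+1)(k+1)+1,
\]
so that $n\le H\le2^{2k+1}n$. Let $f_1,\dots,f_H\in\{\pm1\}^H$ be the rows of a Hadamard matrix. Draw vertex sets $V_1,\dots,V_H$, including each vertex in each set independently with probability $4^{-r}$.

The observed vector is $z=(u,v)$, where $u\in[0,1]^E$ satisfies $\sum_eu_e=\binom k2$, and $v\in[-1,1]^H$. The polytope of color 0 is given by $v=0$. The $j$-th polytope of color 1 is given by $v=f_j$ and $u_e=0$ for all $e\not\subset V_j$. If it is empty, we replace it by a copy of the polytope of color 0. Thus $I=H+1$.

The coordinates of $u$ have equal weights of total between $1/16$ and $1/4$. Put $C_k=32h/\epsilon$. By Lemma \ref{lem:cube}(i), we can choose a polynomially bounded $\bar K\ge16C_k$ for which the average of $\zeta$ recovers all $u_e$ with error less than $1/(2|E|)$ with probability at least $1-\epsilon/2$. Give the coordinates of $v$ a common weight $\theta$ with $C_k\le\bar KH\theta\le4C_k$.

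\paragraph{2$^0$.} Suppose that there is no $k$-clique. The probability that some $k+1$ vertices lie together in $h$ of the sets $V_j$ is at most $n^{k+1}(H4^{-r(k+1)})^h\le2^{-r}$. Assume that this does not happen.

For a set $F$ of edges, let $J(F)$ be the set of $j$ such that $V_j$ contains all their endpoints. For the true signal, the set $F_0=\{e:u_e\ge1/|E|\}$ has at least $\binom k2$ edges. These span at least $k+1$ vertices, so $|J(F_0)|<h$. Let $F$ consist of the edges whose estimated $u_e$ is at least $1/(2|E|)$. With probability at least $1-\epsilon/2$ we have $F_0\subset F\subset{\rm supp}\,u$. In that case $J(F)\subset J(F_0)$, and $J(F)$ contains $j$ if $v=f_j$.

The quantity $f_j^Tv/H$ equals $1$ if $v=f_j$ and $0$ otherwise. Its estimate based on $\zeta$ has variance at most $4/C_k$. So with probability at least $1-16h/C_k=1-\epsilon/2$, these estimates have errors less than $1/2$ for all $j\in J(F_0)$. Return color 1 if one of the estimates with $j\in J(F)$ exceeds $1/2$, and color 0 otherwise. This shows that $\Risk^*_\epsilon(\bar K)=0$.

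\paragraph{3$^0$.} Suppose that there is a $k$-clique. Let $u$ be the indicator of its edges, and let $J$ be the set of $j$ for which $V_j$ contains it. The number $|J|$ is binomial with mean $2^r$, so $|J|\ge2^{r-1}$ with probability tending to 1.

Let $K=\kappa(I)\bar K$, and let $R_j$ be the likelihood ratio of $K$ observations of $(u,f_j)$ against $(u,0)$. Under $(u,0)$, the expectation of $R_jR_{j'}$ in the three o.s.'s equals, respectively,
\[
\exp\{K\theta f_j^Tf_{j'}\},\qquad\exp\{K\theta f_j^Tf_{j'}/4\},\qquad(1+\theta f_j^Tf_{j'}/4)^K.
\]
It is $1$ for $j\ne j'$ and at most $\exp\{4C_k\kappa(I)\}$ for $j=j'$. The $\chi^2$-divergence of the uniform mixture over $j\in J$ from the distribution under $(u,0)$ is thus at most $2^{1-r}\exp\{4C_k\kappa(I)\}$. This tends to $0$, because $\kappa(I)=o(\ln I)=o(r)$. For large $n$ no test between the colors has both error probabilities at most $\epsilon$, and so $\Risk^*_\epsilon(K)=1/2$. \qed

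\subsection{Proofs of Lemma \ref{lem:cert} and Proposition \ref{prop:tight}}\label{pr:tight}
\paragraph{1$^0$.} Let $\rho>\Risk^*_\epsilon(\bar K)$, and let $\widehat g$ be an estimate with risk less than $\rho$ based on an observation $\omega$ of precision 1. For $\tau\in\bR\cup\{+\infty\}$ put
\[
\phi_\tau(\omega)=\Prob\{\widehat g>\tau\,|\,\omega\},\qquad G_\tau(v)=\bE\phi_\tau(v+\xi/\sqrt2),\qquad F_\tau(y)=\bE G_\tau(y+\xi/\sqrt2).
\]
Then $F_\tau(y)=\bE\phi_\tau(y+\xi)$. For $(y,y')=(Ax,Ax')\in E_\alpha(\rho)$ and $\tau=\frac12g^T(x+x')$ we have
\begin{equation}\label{eq:gap}
F_\tau(y)-F_\tau(y')\ge1-2\epsilon.
\end{equation}
We claim that for every $z\in\bR^m$ and $R>0$, with $\eta\sim\cN(0,I_m)$,
\begin{equation}\label{eq:width}
\bE\sup_{\tau,\ \|y-z\|_2\le R}|\eta^T\nabla F_\tau(y)|\le4R+4.
\end{equation}
We have $\nabla G_\tau(v)=\sqrt2\,\bE\{\xi\phi_\tau(v+\xi/\sqrt2)\}$, and $\phi_\tau\in[0,1]$ is monotone in $\tau$. By Bessel's inequality,
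\[
\|\nabla G_\tau(v)\|_2^2\le2,\qquad\|\nabla G_\tau(v)-\nabla G_{\tau'}(v)\|_2^2\le2|G_\tau(v)-G_{\tau'}(v)|.
\]
Let $H(v,\eta)=\sup_\tau\eta^T\nabla G_\tau(v)$. The Sudakov--Fernique comparison with Brownian motion on $[0,1]$ gives $\bE H(v,\eta)\le2$. Gaussian concentration then gives $\bE\e^{RH(v,\eta)}\le\e^{2R+R^2}$.

The Kullback--Leibler divergence between $\cN(y,\frac12I_m)$ and $\cN(z,\frac12I_m)$ is $\|y-z\|_2^2$. Using its variational formula, as in \cite{RZ}, we get for $\|y-z\|_2\le R$
\[
\eta^T\nabla F_\tau(y)\le\bE_\xi H(y+\xi/\sqrt2,\eta)\le R^{-1}\big[R^2+\ln\bE_\xi\e^{RH(z+\xi/\sqrt2,\eta)}\big].
\]
The right-hand side is nonnegative and does not depend on $y$ or $\tau$. By Jensen's inequality its expectation is at most $2R+2$. Adding the same bound for $-\eta$ proves (\ref{eq:width}).

\paragraph{2$^0$.} We prove Lemma \ref{lem:cert}. For pairs with empty $E_\alpha(\rho)$ take $a_\alpha=u_\alpha=0$ and $b_\alpha=r$. If the other pairs have zero total weight, give them zero entries. Otherwise, renormalizing $\pi$, we may assume that all $E_\alpha(\rho)$ are nonempty.

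Consider the convex compact set of $(a,u)$ with $\|a_\alpha\|_2\le1$, $\sum\pi_\alpha a_\alpha=0$ and $W(u)\le\Gamma r^2$. Let $b_\alpha$ be the minimum of $a_\alpha^Ty+u_\alpha^T(y-y')$ on $E_\alpha(\rho)$. Then $|b_\alpha|\le B-D$, since $\|u_\alpha\|_2\le2W(u)$. By the minimax theorem, it suffices to find, for every choice of $(y_\alpha,y'_\alpha)\in E_\alpha(\rho)$, a point $(a,u)$ of this set with
\[
\sum_\alpha\pi_\alpha\big[a_\alpha^Ty_\alpha+u_\alpha^T(y_\alpha-y'_\alpha)\big]\ge r.
\]
By duality, the maximum of $\sum\pi_\alpha a_\alpha^Ty_\alpha$ over the admissible $a$ is $\min_z\sum\pi_\alpha\|y_\alpha-z\|_2$. If this is at least $r$, take $u=0$. If $\sum\pi_\alpha\|y_\alpha-y_\alpha'\|_2\ge r$, take $a=0$ and let $u_\alpha$ be the unit vector along $y_\alpha-y'_\alpha$. Then $W(u)\le\sqrt{2\ln(2I^2)}\le\Gamma r^2$.

In the remaining case, by Markov's inequality there is $z$ such that the pairs with both $y_\alpha$ and $y_\alpha'$ within distance $4r$ of $z$ have total weight at least $1/2$. For these pairs, with $\tau=\tau_\alpha$ as in (\ref{eq:gap}), put
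\[
u_\alpha=\frac{2r}{1-2\epsilon}\int_0^1\nabla F_{\tau_\alpha}\big(y'_\alpha+s(y_\alpha-y'_\alpha)\big)\,ds.
\]
Set the other $u_\alpha$ and all $a_\alpha$ to zero. By (\ref{eq:gap}), $u_\alpha^T(y_\alpha-y'_\alpha)\ge2r$ for the chosen pairs. By (\ref{eq:width}) and $r\ge1$, we have $W(u)\le2r(16r+4)/(1-2\epsilon)\le\Gamma r^2$. The lemma follows.

\paragraph{3$^0$.} Next we show that certificates can be computed. The function $W$ is a norm on $\bR^{I^2m}$, and $\max_\alpha|u_\alpha^T\xi|$ is Lipschitz in $\xi$ with constant at most $2W(u)$. Let $\widehat W$ be its average over $O(I^2m+\ln(1/\delta))$ simulated vectors $\xi$. Gaussian concentration and a net on the unit sphere of $W$ show that $W/2\le\widehat W\le2W$ everywhere, with probability at least $1-\delta$.

On this event, replace the last constraint of (\ref{eq:cert}) by $\widehat W(u)\le2\Gamma r^2$. Every solution is then a certificate, and by Lemma \ref{lem:cert} a solution exists when $\rho>\Risk^*_\epsilon(\bar K)$. By linear programming duality, this is an explicit conic quadratic feasibility problem. Its feasible set grows with $\rho$, which justifies the bisection. It can be solved in polynomial time with exponentially small residuals, which are absorbed by the slack in 4$^0$. The number $N$ of steps is polynomial as well.

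\paragraph{4$^0$.} Condition on the event of 3$^0$ and on the true signal $x_*$ being retained, and put $y_*=Ax_*$. Let
\[
Z_t=\sum_\alpha\exp\Big\{-\lambda\sum_{s\le t}(b^s_\alpha-[a^s_\alpha]^T\omega_s)\Big\}.
\]
By (\ref{eq:cert}), the numbers $b^t_\alpha-[a^t_\alpha]^Ty_*$ lie in $[-B,B]$ and have $\pi^t$-mean at least $r$. Hoeffding's lemma and $B\le\sigma$ give
\[
\bE\{Z_t/Z_{t-1}\,|\,\omega_1,\dots,\omega_{t-1}\}\le\exp\{\lambda^2\sigma^2/2-\lambda r+\lambda^2B^2/2\}\le\exp\{-r^2/(4\sigma^2)\}.
\]
Hence $\bE Z_N\le I^2\e^{-32r^4}$, and $Z_N\le\e^{-31r^4}$ with probability at least $1-\delta$. Since $\lambda N=64r^3$, on this event
\begin{equation}\label{eq:gain}
\bar b_\alpha-\bar c_\alpha\ge31r/64\quad\text{for all }\alpha.
\end{equation}

The difference $\bar a_\alpha^Ty_*-\bar c_\alpha$ is an average of conditionally Gaussian martingale differences, and is sub-Gaussian with variance parameter $1/T$. It exceeds $r/8$ with probability at most $\e^{-r^4}\le\delta/I^2$. Further, $W(\bar u)\le4\Gamma r^2$ by convexity, and $\omega'$ is independent of $\bar u$. By Markov's inequality, $\max_\alpha|\bar u_\alpha^T(y_*-\omega')|>r/8$ has probability at most $\delta$. Counting all five exceptional events, with probability at least $1-\epsilon$ the true signal is retained, $y_*\in Y$, and (\ref{eq:gain}) holds.

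Let $\widehat\rho=\max_t\rho_t$. Suppose that $x\in X_i$ and $x'\in X_j$ satisfy $Ax,Ax'\in Y$ and $g^T(x-x')\ge2\widehat\rho$. Averaging the first inequality of (\ref{eq:cert}) over $t$, for $\alpha=(i,j)$, we get
\[
\bar b_\alpha\le\bar a_\alpha^TAx+\bar u_\alpha^T(Ax-Ax')\le\bar c_\alpha+3r/8,
\]
contrary to (\ref{eq:gain}). The error of the estimate is therefore at most $\widehat\rho\le\Risk^*_\epsilon(\bar K)+\nu$. The total precision used is $1+T+T'\le C(\epsilon)\sqrt{\ln(2I)}$. Together with Proposition \ref{prop:main}, this proves Proposition \ref{prop:tight}. \qed

\end{document}
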